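# Named and Typed Requests in the Multiserver-Job Recurrence: Stability Without a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center job may ask for particular machines, or for any machines of a given type. Baccelli, Olliaro, Ajmone Marsan and Marin described the First-Come First-Served (FCFS) multiserver-job queue by a monotone stochastic recurrence equation. They deduced that its stability region has a single threshold, which can be computed by simulating a saturated system. They then extended the recurrence, separately, to typed servers and to requests for specific, uniformly chosen servers.

We show that these conclusions fail once jobs can request servers both by type and by fixed names. Given any $0<\lambda_1<\dots<\lambda_{2k+1}$, we construct a system with Poisson arrivals and finitely many i.i.d. job classes that is stable below $\lambda_1$ and then alternates between instability and stability exactly at the prescribed rates. Service times may be deterministic, exponential, or multiples of any other positive integrable random variable. In the same system, the saturated growth rate is random: its inverse equals each of $\lambda_1,\lambda_3,\dots,\lambda_{2k+1}$ with positive probability. With deterministic service times, the supremum of the stable arrival rates in this model is PSPACE-hard to approximate within any constant factor.

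## 1 Introduction

Jobs in a data center often hold several servers at once, and the resulting synchronization wastes capacity. The first question about such a system is therefore how fast jobs can arrive without saturating it. This question presumes a threshold: a system that sustains some arrival rate should sustain every smaller one.

For the FCFS multiserver-job queue, Baccelli, Olliaro, Ajmone Marsan and Marin [1] prove that there is such a threshold, and they give an algorithm that estimates it. Their argument rests on the monotonicity of a workload recurrence. In [1, Section 9] they observe that monotonicity survives two extensions. In one, a job names some of its servers, drawn uniformly at random. In the other, servers have types and a job asks for a number of servers of each type.

A job that names a machine usually wants something this machine has, so names are rarely uniform, and the same machine can also be requested through its type. We ask how much of the theory survives in this setting.

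**Our contribution.** We study the recurrence with both kinds of request. Servers have equal speeds, and each serves its jobs in order of arrival. Arrivals are Poisson and job classes are i.i.d. We prove the following.

- **Any finite stability pattern occurs** (Theorem 2). Every system is stable at small rates and unstable at large ones. Subject to this, any finite alternation of stable and unstable intervals occurs, with exactly prescribed endpoints. We make no claim at the endpoints themselves.
- **The saturation rule fails** (Theorem 3). In these systems, the quantity computed by the stability algorithm of [1] is random. It equals the right endpoint of each stable interval with positive probability.
- **No efficient algorithm replaces it, unless P = PSPACE** (Theorem 4). With deterministic service times, it is PSPACE-hard to distinguish stability on all of $[1,\Lambda)$ from instability on all of $[1,\infty)$, for any integer $\Lambda\ge2$.

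The examples use many server types and widely separated mean service times. They do not contradict [1], which considers neither fixed names nor the two extensions together.

Sections 2 and 3 cover earlier work and background. Section 4 defines the model and builds a group of servers that acts as a switch. Section 5 gives a stability criterion for systems of such switches, and Section 6 derives the three results. Section 7 concludes.

## 2 Prior Work

Stability thresholds for FCFS multiserver-job queues were obtained under Markovian assumptions in [2, 3], among others. The closest work is [1], which obtains a threshold in general from the saturation rule of Baccelli and Foss [4]. Foss and Chernova [5] studied jobs that take one least-loaded server from a class-dependent set. When service times do not depend on the server, their criterion is again a threshold.

Non-monotone stability conditions are known for multiclass networks [6, 7] and for window flow control [8]. Gamarnik and Katz [9] proved that stability is undecidable for deterministic priority networks in which finite buffers and zero service times are allowed. In those models, jobs travel through several stations. Here each job is served once and leaves, and its schedule is fixed on arrival. We know of no earlier disconnected stability region for a multiserver-job recurrence.

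Several of our tools are borrowed. Fluid limits come from [10, 11], and their use when they remain random from [12]. Setting some workloads to infinity is the method of induced chains [13]. One estimate in Lemma 1 is Graham's list-scheduling argument [14]. Our fluid limits resemble the order-based particle systems of Jourdain and Reygner [15], in which small noise also selects among diverging trajectories.

## 3 Background

### 3.1 The Saturation Rule

The *pile* $H_n$ is the vector of server workloads after $n$ jobs have arrived simultaneously at an empty system. For the FCFS multiserver-job queue with ergodic input and integrable service times,
$$\gamma=\lim_{n\to\infty}|H_n|_\infty/n$$
is almost surely (a.s.) constant. The queue is stable for $\lambda<1/\gamma$ and unstable for $\lambda>1/\gamma$ [1, 4]. Algorithm 2 of [1] estimates $\gamma$ by simulating the pile.

### 3.2 Quantified Boolean Formulas

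It is PSPACE-complete to decide whether $\exists z_1\forall z_2\cdots\exists z_n\,\phi$ is true, where $n$ is odd and $\phi$ is in conjunctive normal form [16].

## 4 The Recurrence Equation with Named and Typed Requests

### 4.1 Model Description

A finite set of servers is partitioned into types. Jobs arrive as a Poisson process of rate $\lambda$, and their classes are i.i.d. in a finite set. A class specifies a set of named servers, a number of further servers of each type, and a positive mean service time. The service time $\sigma_n$ of job $n$ is the mean of its class times an independent copy of a fixed variable $\xi>0$ with $\mathbb E\xi=1$.

Job $n$ is allocated a nonempty set $J_n$. It consists of the named servers and the required number of least-loaded further servers of each type. Ties are broken by any fixed order on the servers. With $\tau_n$ the next inter-arrival time, the workloads satisfy

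$$
W_{n+1}^i=\begin{cases}\big(\max_{j\in J_n}W_n^j+\sigma_n-\tau_n\big)^+,& i\in J_n,\\[2pt] \big(W_n^i-\tau_n\big)^+,& i\notin J_n.\end{cases}\tag{1}
$$

As in [1, Section 9], FCFS holds at each server, and a job waits only for the servers in $J_n$. If all requests are by name, (1) is (max,+)-linear and hence monotone. If all requests are by type, sorting within each type gives the monotone multiresource equation of [1].

Let $W(t)$ be the workload vector in continuous time, and let $|w|$ be the largest coordinate of $w$. We call the system:

- **stable** if, from every state $w$, it empties in mean time at most $C(1+|w|)$;
- **unstable** if $\liminf_{t\to\infty}|W(t)|/t>0$ a.s., from every state.

In the stable case, $W_n$ is regenerative and converges in law to a unique stationary distribution.

Every system is stable when $\lambda\mathbb E\sigma_0<1$, because $|W|$ is dominated by a single-server workload. Every system is unstable when $\lambda\mathbb E\sigma_0$ exceeds the number of servers.

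**Remark 1 (Where monotonicity is lost).** Take two servers of one type, and a job of length 10 that accepts either. It maps $(1,2)$ to $(11,2)$, and the larger state $(3,2)$ to $(3,12)$. Sorting restores the order, but a later job that names the first server sees the reversal.

### 4.2 Blocks

We group the servers into *blocks* $1,\dots,m$. For each block $u$, the construction takes as input:

- a number $\ell_u>0$;
- a nonempty set of *drivers* $D_u\subseteq\{0,\dots,u-1\}$;
- a set of *inhibitors* $I_u\subseteq\{1,\dots,m\}\setminus\{u\}$ that contains every $v>u$.

A set $A$ of blocks other than $u$ **enables** $u$ if
$$D_u\cap(A\cup\{0\})\ne\emptyset\quad\text{and}\quad I_u\cap A=\emptyset.$$
Our aim is that block $u$ accumulates workload quickly exactly when the set of more heavily loaded blocks enables it.

Block $u$ contains a *hub* $a$ and $K$ *lanes* $b_1,\dots,b_K$. These form one type, called its *pool*. The *sensors* of $u$ are the pairs
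$$(a,0),\qquad (a,v)\ \text{ for } v\in I_u,\qquad (b_j,v)\ \text{ for } j\le K,\ v\in D_u.$$
Each sensor $(i,v)$ is a separate type. It consists of a server in block $u$, called a *port* of $i$, and, if $v\neq0$, a server in block $v$, called its *sink*.

Block $u$ has the following classes, where $Q$ is large and $\eta<1$ is small.

| Class | Request | Weight | Mean service time |
|---|---|---|---|
| reset | all servers of block $u$, by name | $1$ | $r_u$ |
| long | one server of the pool | $K$ | $\ell_u/K$ |
| fill | $a$ by name, and one further server of the pool | $Q$ | $\eta^4$ |
| link of sensor $(i,v)$ | $i$ and the sensor's port, by name | $Q^2$ | $\eta^4$ |
| pulse of $(a,0)$ | one server of the sensor's type | $Q^2$ | $\eta^3$ |
| pulse of $(b_j,v)$ | one server of the sensor's type | $Q^2$ | $\eta^2$ |
| pulse of $(a,v)$, $v\in I_u$ | one server of the sensor's type | $Q^2$ | $\eta$ |

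Fills, links and pulses are called *short* jobs. Every allocation $J_n$ lies within a single block.

We let a class of weight $\omega$ arrive at rate $\lambda\omega$. If $Z$ is the total weight, slowing time by the factor $Z$ gives a system as in Section 4.1, with total rate $\lambda$ and all service times multiplied by $Z$.

The *height* of server $i$ at time $t$ is $t+W^i(t)$. While no server of a block is empty, its heights change only at arrivals. The allocated servers then move to their largest height plus the service time.

A *cycle* of $u$ consists of all jobs strictly between two consecutive resets of $u$. All heights in block $u$ are equal when a cycle starts. The *gain* $\Delta$ is the increase of the largest of these heights over the cycle, computed as if no server of $u$ empties.

Other blocks influence $u$ only through where the pulses land. Block $u$ is in **environment** $A$ if, for every sensor shared by $u$ and another block $v$, the pulses land in $u$ when $v\in A$ and in $v$ otherwise. This holds when all servers of the blocks in $A$ are above all servers of $u$, and all remaining servers are below them.

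In environment $A$, the gain is a function $\Delta_u(A)$ of the sequence of long and short jobs in the cycle. Its law depends neither on $\lambda$ nor on $r_1,\dots,r_m$.

### 4.3 A Block Is a Switch

The pulses are too short to add much workload, but they decide whether the hub is the lowest server of the pool. If it is, the long jobs all land on the hub and run one after another. If it is not, they run in parallel on the $K$ lanes. A little extra load on the hub can therefore reduce the gain by a large factor.

**Lemma 1.** *For every $\varepsilon>0$ one can choose $K,Q,\eta$ so that the following hold for every $u$.*

*(a) If $A$ enables $u$, then $|\mathbb E\Delta_u(A)-\ell_u|\le\varepsilon$.*

*(b) There is a function $\bar\Delta_u$ of the long and short jobs in the cycle, with $\mathbb E\bar\Delta_u\le\varepsilon$, such that $\Delta_u(A)\le\bar\Delta_u$ whenever $A$ does not enable $u$. Moreover, if all pulses of some sensor $(a,v)$ with $v\in I_u$ land on its port, then $\Delta\le\bar\Delta_u$, wherever the other pulses land.*

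*If $\xi\equiv1$, then $K$, $Q$ and $1/\eta$ can be taken to be integers given by fixed polynomials in $m$, $\lceil1/\varepsilon\rceil$ and $\lceil\max_u\ell_u\rceil$.*

*Proof.* In a cycle of $u$, let $\Sigma$ be the total service time of the long jobs of $u$, and $\Sigma^*$ the largest one. Let $n$ be the number of short jobs of all blocks, and $\theta$ their total service time. We always have $\Delta\le\Sigma+\theta$. Call the cycle *good* if both of the following hold.

- **(G1)** When a long job of $u$ arrives, at least $K$ fills of $u$ have arrived since the previous long job or reset of $u$. Since the last of these fills, each sensor of $u$ has had a link, later a pulse, and later another link.
- **(G2)** Each pulse is more than four times as long as all short jobs of smaller mean together, and $(2n+1)\theta\le\varepsilon/4$.

Consider a good cycle. Measure heights from their common initial value, and denote them by the names of the servers. Let $b=\min_jb_j$, let $\hat a$ be the largest height among the hub and its ports, and put $d=(\hat a-b)^+$. Three facts follow directly from the update rule:

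- A port of $i$ exceeds $i$ by at most the total length of the pulses that have landed on that port.
- A sequence link, pulse, link in which the pulse lands on the port raises $i$ by at least the length of the pulse.
- Only jobs allocated to the hub or its ports can increase $d$. A short job increases it by at most its own length.

*The enabled case.* Let $\theta_1$ be the total length of the short jobs of mean $\eta^3$ or $\eta^4$. No other short job reaches the hub or its ports, so $\hat a\le a+\theta_1$.

Fix a long job, and consider the first $K$ of the fills in (G1). If $a\le b$ just before one of them, then $d\le\theta_1$ at that moment. Otherwise, let $a_0$ be the hub's height before the first of them. Each of these fills lifts a lowest lane to at least $a_0$, and raises $\hat a$ by at most its own length. After the $K$th fill, $b\ge a_0$ and $\hat a\le a_0+2\theta_1$.

In both cases $d\le3\theta_1$ after the last fill. From then until the long job, $\hat a$ rises by at most $\theta_1$, while every lane rises by more than $4\theta_1$. The hub is therefore strictly lowest, and the long job lands on it. Hence
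$$\Sigma\le\Delta\le\Sigma+\theta.\tag{2}$$

*The cases in (b).* After the last fill before a long job, the hub is level with some lane $b_j$. Until the long job, $b_j$ rises by at most the total length of its links and of the pulses that land on its ports during the cycle.

If the pulses of some $(a,v)$ with $v\in I_u$ land on the port, the hub rises by more than this, by (G1) and (G2). In the remaining case $D_u\cap(A\cup\{0\})=\emptyset$. Then no pulse lands on a port of $b_j$, and a pulse of $(a,0)$ gives the same conclusion. Thus every long job lands on a lowest lane.

It follows that $d$ never exceeds the total length of the short jobs so far. Each short job therefore raises at most one lane, by at most $\theta$. The lane heights sum to at most $\Sigma+n\theta$, so every long job starts at height at most $\Sigma/K+n\theta$. After its last long job, a lane rises by at most $n\theta$. No other server exceeds the highest lane by more than $\theta$. Hence $\Delta\le\Sigma/K+\Sigma^*+(2n+1)\theta$ on good cycles, and we may take
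$$\bar\Delta_u=\Sigma/K+\Sigma^*+\varepsilon/4+(\Sigma+\theta)\mathbf 1_{\text{not good}}.\tag{3}$$

*Choice of parameters.* The number of long jobs of $u$ in a cycle is geometric with mean $K$. So $\mathbb E\Sigma=\ell_u$, and
$$\mathbb E\Sigma^*\le \ell_u\big(K^{-1/2}+\mathbb E[\xi;\,\xi>K^{1/2}]\big).$$
Choose $K$ so that $\mathbb E[\Sigma/K+\Sigma^*]\le\varepsilon/4$. This fixes the law of $\Sigma$.

Block $u$ has at most $(K+1)(m+1)$ sensors. Reading the input backwards from a long job, we see that this job violates (G1) with probability at most
$$\frac{K(K+1)}{Q}+3(K+1)(m+1)\,\frac{Q+K+1}{Q^2}.$$
The mean number of violations per cycle is at most $K$ times this, which tends to $0$ as $Q\to\infty$. For fixed $Q$, the probability of (G2) tends to $1$ as $\eta\to0$, and $\mathbb E\theta\le Z\eta$. We can thus choose $Q$, and then $\eta$, so that
$$\mathbb E[\Sigma;\,\text{not good}]+\mathbb E\theta\le\varepsilon/4.$$
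Now (2) gives (a), and (3) gives (b).

If $\xi\equiv1$, then $\mathbb E\Sigma^2\le3\ell_u^2$ and $\mathbb P(n>B)\le Z/B$ for every $B\ge1$. Also, (G2) holds when $n\le B$ and $\eta\le\min(1,\varepsilon)/(12B^2)$. By the Cauchy–Schwarz inequality, polynomial choices suffice. ∎

## 5 Stability Analysis

### 5.1 The Criterion

Fix $\varepsilon$, take $K,Q,\eta$ from Lemma 1, and assume throughout this section that
$$(4u-1)\varepsilon\le r_u\le(4u+1)\varepsilon\ \text{ for all }u,\qquad \lambda(4m+2)\varepsilon<1.\tag{4}$$
Define the mean rise per reset and the velocity of block $u$ in environment $A$ by
$$g_u(A)=r_u+\mathbb E\Delta_u(A),\qquad \nu_u(A)=\lambda g_u(A)-1.$$
If $A$ does not enable $u$, then $g_u(A)\le(4u+2)\varepsilon$. Consequently:

- **(V1)** $\nu_u(A)<0$ unless $A$ enables $u$.
- **(V2)** If $u<v$ and $v\in A$, then $\nu_u(A)<\nu_v(A')$ for every $A'$.

A block $u\notin A$ is a **move** from $A$ if $\nu_u(A)>0$. The move has *speed* $\nu_u(A)$ and leads to $A\cup\{u\}$. A set is *reachable* if a sequence of moves leads to it from $\emptyset$.

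The rate $\lambda$ is *nondegenerate* if two conditions hold for every reachable $A$. First, $\nu_u(A)\neq0$ for all $u\notin A$. Second, any two consecutive moves starting from $A$ have different speeds.

The next two notions are defined together, by downward induction on $|A|$.

- An **escape** from $A$ is a nonempty sequence of successive moves from $A$, with strictly decreasing speeds, that ends at a calm set.
- $A$ is **calm** if there is no escape from $A$.

For an escape $e$ from $A$, the vector $y^e$ assigns to each block of $e$ its speed, and $0$ to every other block outside $A$. Let $X_u(t)$ be the largest workload in block $u$.

**Theorem 1.** *Assume (4), and let $\lambda$ be nondegenerate. If $\emptyset$ is calm, the system is stable. Otherwise it is unstable: from every state, $X(t)/t$ converges a.s. to $y^e$ for some random escape $e$ from $\emptyset$.*

### 5.2 Fluid Limits

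Let $\mathcal M_A$ be the system in which the blocks of $A$ have infinite workloads. Its state, and the norm $|w|$, refer to the other blocks. A *fluid limit* of $\mathcal M_A$ is a limit in law $x$ of $X(N\,\cdot)/N$, along a sequence $N\to\infty$ with initial states of norm at most $N$. By *work* we mean total service time. We use two facts.

First, $X_u$ decreases at rate at most $1$, and an arrival raises it by at most the job's service time. So the scaled processes are tight, and the finite coordinates of all fluid limits share a Lipschitz constant. By Skorokhod's representation theorem, we may assume that the convergence is a.s. and locally uniform.

Second, the workloads within a block differ by at most the work that has arrived since its latest reset. For $0<s<t$, this is $o(N)$ in probability, uniformly on $[Ns,Nt]$.

Say that $v$ **outranks** $u$ at time $t$ if $x_v(t)>x_u(t)$, or if $x_v(t)=x_u(t)$ and $v<u$. Let $A_u(t)$ be the set of blocks that outrank $u$.

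**Lemma 2.** *In every fluid limit, a.s., for almost every $t$ with $0<x_u(t)<\infty$,*
$$\dot x_u(t)=\nu_u(A_u(t)).$$

*Proof.* The main task is to handle ties.

*Step 1: a block of larger index can pull away.* Fix finite blocks $u<v$ and a number $M>0$. For $t\ge1$, let $R(t)$ be the work of the resets of $v$ in $(1,t]$. Let $U(t)$ be the work of all jobs in $(1,t]$, except that each complete cycle of $u$ in this interval is counted as $\bar\Delta_u$. Then, a.s.,
$$\frac{R(t)-U(t)}{t}\to\lambda\big(r_v-r_u-\mathbb E\bar\Delta_u\big)>0.$$
Choose $\kappa,M'>0$ so that, with probability at least $1/2$, $R(t)-U(t)\ge\kappa t-M'$ for all $t\ge1$. Let $F$ be the event that this holds and that the jobs in $(0,1]$ are all resets of $v$, with work exceeding $M+M'$. This event depends only on the input, and has some probability $p>0$.

Suppose that $X_v(0)\ge X_u(0)-M$ and that $F$ occurs. For $t\ge1$, all heights in $v$ exceed $X_u(0)+M'+R(t)$. Until a server of $u$ empties, all heights in $u$ are at most $X_u(0)+U(t)$. The second bound follows by induction over arrivals: while it holds, the pulses of the sensor $(a,v)$ of $u$ land on the port, so Lemma 1(b) applies to each completed cycle. Therefore $X_v(t)-X_u(t)\ge\kappa t$ for $t\ge1$, until a server of $u$ empties.

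*Step 2: ties favor the smaller index.* Fix $0<s<t$ and $\delta>0$. Call an integer $k\in[Ns,Nt]$ *contested* if
$$-M\le X_v(k)-X_u(k)\le\delta N$$
and no server of $u$ was empty during $[Ns,k]$.

If $k$ is contested and the input after $k$ satisfies $F$, then no integer beyond $k+1+\delta N/\kappa$ is contested. So at most $2+\delta N/\kappa$ contested integers are followed by $F$. The input after $k$ is independent of the past, so the mean number of contested integers is at most $(2+\delta N/\kappa)/p$.

Let $N\to\infty$ and then $\delta\to0$. Cover $\{x_u>0\}$ by rational intervals on which $x_u$ is positive. We obtain that, on bounded time intervals, the measure of
$$\big\{t':\ x_u(t')=x_v(t')>0,\ \ X_v(\lfloor Nt'\rfloor)\ge X_u(\lfloor Nt'\rfloor)-M\big\}$$
tends to $0$ in probability.

*Step 3: identifying the environment.* Fix $u$ and rationals $0<s<t$, and work on the event that $0<x_u<\infty$ on $[s,t]$. Write $k=\lfloor Nt'\rfloor$. By Step 2, outside a set of $t'\in[s,t]$ of vanishing measure,
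$$X_v(k)>X_u(k)+M\ \text{ for }v\in A_u(t'),\qquad X_v(k)<X_u(k)-M\ \text{ for the other }v\ne u.$$

Take the shortest time interval that contains $k$, the cycle of $u$ in progress at time $Nt'$, and a reset of every block preceding both. Let $Y$ be its length plus its work. These variables are asymptotically tight, uniformly in $t'\in[s,t]$.

During the cycle, every workload of a finite block $v$ is within $Y$ of $X_v(k)$. So if $2Y<M$ and the displayed inequalities hold, the cycle runs in environment $A_u(t')$. Since $M$ is arbitrary, the cycle runs in this environment for all $t'$ outside a set whose measure tends to $0$ in probability.

*Step 4: averaging.* For the cycle in progress at time $Nt'$, let $f^N(t')$ be the sum of its gain and the length of its closing reset, divided by its duration. Define $f_A^N(t')$ in the same way with $\Delta_u(A)$ as the gain. By the law of large numbers, the integral of $f_A^N$ over an interval tends to $\lambda g_u(A)$ times the length of the interval.

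All these functions are bounded by the work of the cycle and its closing reset, divided by the duration. This work is integrable, so the functions are uniformly integrable. The convergence therefore extends to measurable sets, and sets of vanishing measure contribute nothing. By Step 3,
$$x_u(t)-x_u(s)=\lim_N\int_s^t\big(f^N(t')-1\big)\,dt'=\int_s^t\nu_u(A_u(t'))\,dt'.\qquad∎$$

By Lemma 2 and (V2), if $u<v$ are finite blocks, then $x_v-x_u$ increases while $x_v>x_u>0$. Hence
$$u<v,\quad x_v(s)>x_u(s),\quad x_u>0\text{ on }[s,t]\quad\Longrightarrow\quad x_v(t)>x_u(t).\tag{5}$$

### 5.3 A Drift Criterion

The next lemma is a standard Foster–Lyapunov argument. It applies to $\mathcal M_A$ and to any system (1).

**Lemma 3.** *Let $G$ be a closed set of states. Suppose that:*

*(i) for some $t_1$, the probability of entering $G$ or $\{|W|\le|w|/4\}$ by time $t_1|w|$, starting from $w$, tends to $1$ as $|w|\to\infty$;*

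*(ii) from each bounded set, $G$ is entered within a bounded time with probability bounded away from $0$.*

*Then the mean time to enter $G$ from $w$ is at most $C(1+|w|)$.*

*Proof.* For $|w|\ge N_0$, let $T$ be the entrance time in (i), capped at $t_1|w|$. The variables $|W(T)|/|w|$ are uniformly integrable. So, for $N_0$ large,
$$\mathbb E\big[|W(T)|;\ W(T)\notin G\big]\le|w|/2.$$
For $|w|<N_0$, let $T$ be the entrance time of $G$, capped at the time in (ii).

Put $V(w)=(|w|+c)\mathbf 1_{w\notin G}$. If $c$ is large and $\kappa>0$ is small, then in both cases
$$\mathbb E V(W(T))\le V(w)-\kappa(1+\mathbb ET)\qquad\text{for }w\notin G.$$
Iterating bounds the mean entrance time by $V(w)/\kappa$. ∎

### 5.4 Proof of Theorem 1

In a fluid limit, say that $A$ **leads** on an interval if its blocks are positive and outrank all others throughout the interval. Put $h_A=\max_{u\notin A}x_u$, with $\max\emptyset=0$. Constants $C$ depend only on the system and on $\lambda$, and may change from line to line.

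We prove two statements for every reachable $A$, by downward induction on $|A|$.

**(P)** If $A$ is calm, then $\mathcal M_A$ is stable. Otherwise there are $p,\beta>0$ such that, from every state $w$ of $\mathcal M_A$, the following event has probability at least $p$: $|W(t)|\ge\beta t$ for all $t\ge C(1+|w|)$, and $X(t)/t\to y^e$ for some escape $e$ from $A$.

**(F)** Every fluid limit of every $\mathcal M_{A_0}$ with $A_0\subseteq A$ a.s. has the following property. Whenever $A$ leads on $(s,t)$,
$$\max_{u\notin A}\big|x_u(t)-(t-s)y_u\big|\le C\,h_A(s),\tag{6}$$
where $y=0$ if $A$ is calm, and $y=y^e$ for some escape $e$ from $A$ otherwise.

Assume both statements for all reachable sets larger than $A$.

**Step 1: intervals on which $h_A$ is positive.** *If $A$ leads and $h_A>0$ on $(s,t)$, then either $t-s\le Ch_A(s)$, or (6) holds with $y=y^e$ for some escape $e$ from $A$.*

For $t'\in(s,t)$, let $\iota(t')$ be the highest-ranked block outside $A$. The blocks attaining $h_A$ near $t'$ are among those attaining it at $t'$, so $\iota\ge\iota(t')$ near $t'$. By (5), equality holds on a left neighborhood of $t'$. Thus $\iota$ is nondecreasing, and $(s,t)$ splits into at most $m$ pieces on which it is constant.

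Consider a piece $(s',t')$ with $\iota=u$. By Lemma 2, $h_A=x_u$ has slope $\nu=\nu_u(A)\neq0$ there. Call the piece *brief* if $t'-s'\le Ch_A(s')$. If $\nu<0$, the piece is brief.

If $\nu>0$, then $A'=A\cup\{u\}$ is reachable and leads on the piece. By (F) for $A'$, at time $t'$ the remaining blocks are within $Ch_A(s')$ of $(t'-s')y'$. Here $y'=0$ if $A'$ is calm, and $y'=y^{e'}$ for an escape $e'$ from $A'$ otherwise. Put $\nu'=\max y'$. Nondegeneracy gives $\nu'\ne\nu$.

- If $\nu'>\nu$, the inequality $h_{A'}(t')\le x_u(t')$ forces the piece to be brief.
- If $\nu'<\nu$, then $u$ followed by $e'$ (or $u$ alone, if $A'$ is calm) is an escape from $A$, and (6) holds for it on the piece. If the piece is not the last, then $h_{A'}(t')=x_u(t')$, which again forces it to be brief.

So all pieces are brief, except possibly the last, which then satisfies (6). Since $h_A$ is Lipschitz and there are at most $m$ pieces, the brief ones have total length at most $Ch_A(s)$. This proves the claim.

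**Step 2: the calm case.** If $A$ is calm, only the first alternative of Step 1 is possible. So, while $A$ leads, $h_A$ reaches $0$ within time $Ch_A(s)$ and cannot leave $0$. This gives (F).

In $\mathcal M_A$ the set $A$ always leads, so every fluid limit vanishes after time $C$. This is condition (i) of Lemma 3 for $G=\{0\}$. Condition (ii) holds because a long interval without arrivals has positive probability. This gives (P).

From now on, $A$ is not calm.

**Step 3: an escape can be followed forever.** Let $e=(u_1,\dots,u_j)$ be an escape from $A$ that ends at the calm set $A'$, and write $y=y^e$. Choose $\beta>0$ such that $3\beta$ is smaller than every gap in $y_{u_1}>\dots>y_{u_j}>0$. Start $\mathcal M_A$ from a state satisfying
$$\max_{u\notin A}|X_u-Ly_u|\le\delta L\qquad\text{for some }L\ge L_0.\tag{7}$$
We claim that, for $\delta$ small and $L_0$ large, with probability bounded away from $0$ we have $X(t)/t\to y$ and
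$$|W^i(t)-(L+t)y_u|\le\beta(L+t)\tag{8}$$
for all $t\ge1$, all $u\notin A$ and all servers $i$ of $u$.

With fixed positive probability, the jobs in $(0,1]$ are one reset of each block, each with $\xi\le2$. At time $1$, every server of block $u$ is then within $2\delta L$ of $Ly_u$. From that time, drive an auxiliary process with the same input. In it, each $u_k$ runs in the fixed environment $A\cup\{u_1,\dots,u_{k-1}\}$, and the blocks outside $A'$ run as $\mathcal M_{A'}$.

By the strong law of large numbers, if $4\delta<\beta$, the blocks $u_k$ satisfy (8) and have the stated limits with probability tending to $1$ as $L\to\infty$.

By (P) for $A'$, the system $\mathcal M_{A'}$ empties within time $C(1+\delta L)$ with probability at least $7/8$. For $\delta$ small, its workloads stay below $\beta L$ during this time with probability tending to $1$. After emptying it is regenerative, with integrable work per regeneration cycle, so its workloads are a.s. $o(t)$. They therefore stay below $\beta(L+t)$ with probability tending to $1$.

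While (8) holds, the blocks are ordered as the auxiliary process assumes, so the true process coincides with it. This proves the claim. There are finitely many escapes, so we can use the same $\beta,\delta,L_0$ for all of them.

**Step 4: proof of (P).** Let $G$ be the closed set of states satisfying (7) for some escape. With $C$ as in Step 1, choose $t_1>C\max(1,1/\delta)$. A fluid limit of $\mathcal M_A$ with $h_A(0)=1$ either hits $0$ by time $t_1$, or is at time $t_1$ within $C<\delta t_1$ of some $t_1y^e$. This gives condition (i) of Lemma 3.

For condition (ii), fix an escape $e$ and take $L$ large. With positive probability, the jobs in $(0,1]$ are $\lfloor Ly^e_u/r_u\rfloor$ resets of each block $u$ of $e$, with work within $\delta L/2$ of $Ly^e_u$. This leads from the given bounded set into $G$.

By Lemma 3 and Markov's inequality, $G$ is entered by time $C(1+|w|)$ with probability at least $1/2$. Step 3 now gives (P).

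**Step 5: the fluid limit cannot rest at zero.** *Almost surely, there is no interval on which the blocks of $A$ are positive and $h_A=0$.*

Fix rationals $0<s<t$ and an integer $k$. For $\zeta>0$, let $B_N$ be the event that, throughout $[Ns,Nt]$, all workloads in $A$ exceed $\zeta N$ and all others are below $\zeta N$. While this holds, the blocks outside $A$ evolve as $\mathcal M_A$.

Split $[Ns,Nt]$ into $k$ equal parts. If $\zeta$ is small relative to $(t-s)/k$ and $N$ is large, (P) shows that each part violates the condition with conditional probability at least $p$. So $\mathbb P(B_N)\le(1-p)^k$.

Hence, with probability at most $(1-p)^k$, the blocks of $A$ exceed $\zeta$ and $h_A=0$ throughout $[s,t]$. Let $\zeta\to0$, and then $k\to\infty$.

**Step 6: proof of (F).** Let $A$ lead on $(s,t)$. If $h_A$ has no zero in $[s,t)$, Step 1 gives (6). Indeed, under its first alternative any escape satisfies (6), by Lipschitz continuity.

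Otherwise let $s_0$ be the first zero. Both alternatives of Step 1 give $s_0-s\le Ch_A(s)$. Step 1 also shows that an excursion of $h_A$ that starts from $0$ grows at least linearly, so it never ends. The zeros of $h_A$ in $[s,t]$ therefore form an interval, which is $\{s_0\}$ by Step 5. Step 1 on $(s_0,t)$ now gives $x_u(t)=(t-s_0)y^e_u$ for all $u\notin A$ and some escape $e$. This implies (6) and completes the induction.

Finally take $A=\emptyset$. If it is calm, (P) says that the system is stable. If not, the event that $X(t)/t$ converges to some $y^e$ is shift-invariant and has probability at least $p$ from every state. By Lévy's zero–one law, it has probability $1$. ∎

## 6 Limits of the Threshold Theory

### 6.1 Prescribed Stability Regions

**Theorem 2.** *Let $k\ge1$ and $0=\lambda_0<\lambda_1<\dots<\lambda_{2k+1}<\lambda_{2k+2}=\infty$. Let $\xi$ be any positive random variable of mean $1$. There is a system (1) with Poisson arrivals and finitely many i.i.d. classes which, for every $0\le i\le k$, is*

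- *stable for $\lambda\in(\lambda_{2i},\lambda_{2i+1})$;*
- *unstable for $\lambda\in(\lambda_{2i+1},\lambda_{2i+2})$.*

*Proof.* Put $\Lambda=\lambda_{2k+1}$ and $m=4k$, and choose $\varepsilon$ with $\Lambda(4m+2)\varepsilon<1$. For each interval $(p,q)=(\lambda_{2i-1},\lambda_{2i})$, $1\le i\le k$, create a tree of four blocks, numbered consecutively in the order shown.

| Block | Parent | Target $\gamma_u$ |
|---|---|---|
| runner | none | $1/p$ |
| chaser | runner | $2/p$ |
| shield | chaser | $1/q$ |
| hunter | chaser | $3/p$ |

Let $\mathrm{anc}(u)$ be the set of proper ancestors of $u$. The only driver of $u$ is its parent, or $0$ if $u$ is a runner. Its inhibitors are all blocks outside $\mathrm{anc}(u)\cup\{u\}$.

Apply Lemma 1 with $\ell_u=\gamma_u-4u\varepsilon>0$, and then set
$$r_u=\gamma_u-\mathbb E\Delta_u(\mathrm{anc}(u)).$$
This is not circular, because the gains do not depend on the reset lengths. By Lemma 1(a), condition (4) holds for $\lambda\le\Lambda$. Moreover, $g_u(\mathrm{anc}(u))=\gamma_u$ exactly.

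By (V1) and induction, every nonempty reachable set is a path starting at a runner. A block $u$ is a move from a reachable set $A$ exactly when $A=\mathrm{anc}(u)$ and $\lambda\gamma_u>1$. Every $\lambda<\Lambda$ other than $\lambda_1,\dots,\lambda_{2k}$ is therefore nondegenerate.

Consider one tree. If $\lambda<p$, its runner is not a move. If $\lambda>p$, we work backwards from the leaves.

1. Paths of three blocks have no moves, so they are calm.
2. The set {runner, chaser} is not calm, because the hunter is an escape from it.
3. The hunter is faster than the chaser, so the only possible escape from {runner} is (chaser, shield). This is an escape exactly when the shield is a move, that is, when $\lambda>q$.
4. The chaser is faster than the runner, so the only possible escape from $\emptyset$ in this tree is the runner alone. This is an escape exactly when {runner} is calm, that is, when $\lambda<q$.

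Thus $\emptyset$ fails to be calm exactly when $\lambda$ lies in one of the intervals $(p,q)$. Theorem 1 gives the required pattern below $\Lambda$.

Finally, add one separate server, named only by a new class of weight $1$ and mean service time $1/\Lambda$. For $\lambda>\Lambda$ it makes the system unstable. For $\lambda<\Lambda$ its fluid limits vanish in bounded time. So do those of the blocks when $\emptyset$ is calm, and Lemma 3 with $G=\{0\}$ then shows that the whole system is stable. ∎

**Remark 2 (Why more traffic restores stability).** Above rate $p$, the runner's workload grows until another block overtakes it. The chaser is fast enough to do so, but the hunter keeps overtaking the chaser and switching it off. Above rate $q$, the shield also accumulates workload and can settle between the chaser and the hunter. This disables the hunter, so the chaser reaches the runner and the backlog drains.

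### 6.2 The Saturated System

**Theorem 3.** *In the system constructed for Theorem 2, for every $0\le i\le k$,*
$$\mathbb P\Big(\lim_{n\to\infty}\frac{|H_n|_\infty}{n}=\frac1{\lambda_{2i+1}}\Big)>0.$$

*Proof.* For $i<k$, order the blocks from top to bottom as follows: first the runner with target $1/\lambda_{2i+1}$, then all other blocks by decreasing index. For $i=k$, order all blocks by decreasing index.

Give each block the environment formed by the blocks above it. Block $m$ is not enabled, because its parent is below it. No block below $m$ is enabled, because $m$ inhibits it. The values $g_u$ of these blocks lie in the disjoint intervals $[(4u-1)\varepsilon,(4u+2)\varepsilon]$, all below $1/\Lambda$. A runner on top has $g_u=1/\lambda_{2i+1}$. So the values $g_u$ decrease strictly from top to bottom.

A finite initial sequence of resets puts the blocks in this order with arbitrarily large gaps. By the strong law of large numbers, the order then persists forever with positive probability. After the rescaling by $Z$, block $u$ grows by $g_u$ per job on this event, and the separate server grows by $1/\Lambda$ per job. The largest of these rates is $1/\lambda_{2i+1}$. ∎

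### 6.3 Hardness of Approximation

**Theorem 4.** *Let $\Lambda\ge2$ be an integer, fixed or given in unary. Consider systems (1) with Poisson arrivals, i.i.d. classes, deterministic service times and rational data written in unary. It is PSPACE-hard to distinguish those that are stable for all $\lambda\in[1,\Lambda)$ from those that are unstable for all $\lambda\ge1$.*

*Proof.* Take a formula as in Section 3.2. For $i\le n$, layer $i$ has two blocks, one for each literal of $z_i$. Layer $n+1$ has one block for each clause. Number the blocks layer by layer, and let layer $0$ be $\{0\}$.

For a block $u$ in layer $i$, let $D_u$ be layer $i-1$. Let $I_u$ consist of all other blocks in layers $i,\dots,n+1$ and, if $u$ is a clause, the blocks of its literals. Set
$$\varepsilon=\frac1{\Lambda(4m+3)},\qquad \ell_u=2i,\qquad r_u=4u\varepsilon.$$
Add the separate server with mean service time $1/\Lambda$, as in Theorem 2. By the last part of Lemma 1, this system can be written down in polynomial time, even in unary.

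Let $1\le\lambda\le\Lambda$. An enabled block in layer $i$ has $2i<g_u(A)<2i+1$. Hence the moves are exactly the enabled blocks, speeds increase strictly along every sequence of moves from $\emptyset$, and $\lambda$ is nondegenerate. An escape is then just a single move to a calm set.

Let two players move alternately, and let a player with no move lose. The reachable calm sets are exactly the positions that are lost for the player about to move. The first $n$ moves choose the true literals of $z_1,\dots,z_n$, and the first player chooses those of the existential variables. The second player can then move exactly when some clause is false, and no move follows that one.

So $\emptyset$ is calm exactly when the formula is false. By Theorem 1, with the separate server handled as before, a false formula gives stability on $[1,\Lambda)$. A true formula gives instability on $[1,\infty)$. ∎

The supremum of the stable rates is $\Lambda$ in the first case and at most $1$ in the second. It is therefore PSPACE-hard to approximate within any constant factor.

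## 7 Conclusion

Requests by name and requests by type each give a monotone recurrence when used alone. When a server can be requested in both ways, a small additional load can change where long jobs are placed, and this lets groups of servers switch one another on and off. The threshold form of the stability region and the constancy of the saturated growth rate are then lost, even with Poisson arrivals and i.i.d. classes. Approximating the supremum of the stable rates becomes PSPACE-hard.

The number of types in our construction grows with the number of stability intervals. We do not know whether a bounded number of types suffices, or whether a single type with non-uniform names always has a threshold.
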